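# Sharp Stability of Manifold Filters and Neural Networks under Relative Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold neural networks (MNNs) model graph neural networks on large geometric graphs. Wang, Ruiz and Ribeiro bounded their error under a relative perturbation of size $\epsilon$ of the Laplace-Beltrami operator. For $B$-integral Lipschitz filters that are nearly constant on each of $M$ eigenvalue groups with relative gaps $\gamma$, their bound has order $\epsilon(M/\gamma+B)$ per filter. We determine the worst-case error of every bounded filter, on every closed manifold and for every $\epsilon\le1/2$, up to absolute constants. It is the sum of three terms, which measure the drift of the eigenvalues, the mixing of nearby frequencies, and the mixing of distant frequencies. As a consequence, the earlier bound improves to $\epsilon(\log M+1/\gamma+B)$, and this order is optimal. We also prove a bound linear in $\epsilon$ that needs no grouping of eigenvalues. Finally, we show that an integral Lipschitz filter is stable if and only if its response has a limit at infinite frequency.

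**Index Terms.** Manifold neural networks, relative perturbations, stability, Schur multipliers

## 1. Introduction

Graph neural networks (GNNs) are often run on graphs that differ slightly from those used in training. For graphs sampled from a manifold, the effect of this difference can be studied independently of the number of nodes by passing to manifold neural networks (MNNs), whose filters are functions of the Laplace-Beltrami operator $\mathcal L$.

Wang, Ruiz and Ribeiro [1] consider relative perturbations $\mathcal L'=\mathcal L+E\mathcal L$, with $E$ symmetric and $\|E\|=\epsilon\le\gamma$. They split the spectrum into $M$ groups with relative gaps $\gamma$, and use $B$-integral Lipschitz filters that vary by at most $\Delta_0=\pi\epsilon/(\gamma-\epsilon+\gamma\epsilon)$ on each group. For $L$ layers of width $F$, their main theorem bounds the change in the output by

$$
LF^{L-1}\Big(2M\Delta_0+\frac{2B\epsilon}{2-\epsilon}\Big)\|f\|. \tag{1}
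$$

This leaves open the true dependence on $M$, whether groups are needed, and which filters are stable.

We answer these questions with a two-sided estimate for each individual filter on each individual manifold (Theorem 1). It assumes no smoothness of the filter and no spectral gaps. Up to an absolute constant, it replaces $M\Delta_0$ in (1) by $\Delta_0+\epsilon\log(1+M)$, and it also gives a bound without groups (Theorem 2). The new dependence on $M$, $\gamma$ and $B$ is optimal (Proposition 3). The estimate also identifies the stable integral Lipschitz filters (Corollary 1).

Integral Lipschitz filters and the layer-by-layer argument come from the GNN analysis in [4]. Absolute perturbations of MNNs are treated in [3]. The journal paper [2] extends [1, 3] to deformations and retains the partition of the spectrum. Transferability is studied in [5], and perturbations of sampled points in [6].

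In operator theory, [7] bounds the motion of eigenspaces under multiplicative perturbations. Aleksandrov and Peller [8] use a Schur multiplier condition to characterize the functions that obey a Lipschitz bound for all self-adjoint pairs with relatively bounded difference. Here $\mathcal L$ is fixed, $\mathcal L'$ need not be self-adjoint, and we estimate the whole modulus of continuity.

Several of our tools are borrowed. Commutator moduli of continuity, their estimation by dyadic smoothing, and the use of exponentials to turn commutators into perturbations follow [9, 10]. The Schur multiplier method goes back to Birman and Solomyak [11]. The logarithm of $M$ is that of triangular truncation [12], and related obstructions for functional calculi appear in [13]. Distant frequencies lead to kernels of the type $\varphi(\max\{x,x'\})$, whose trace norms were studied through moduli of continuity in [14].

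Section 2 fixes the notation. Section 3 states the stability theorems, Section 4 gives extremal examples, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Preliminary definitions

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. We assume $0<\epsilon\le1/2$ and write $[A,W]=AW-WA$.

### 2.1. Manifolds and their spectra

Let $\mathcal M$ be a smooth, compact, connected submanifold of Euclidean space, without boundary and of dimension $d\ge1$. Signals are real functions in $L^2(\mathcal M)$. The operator $\mathcal L=-\operatorname{div}\nabla$ has eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$. Weyl's law implies

$$
\lambda_k\to\infty,\qquad \log\lambda_{k+1}-\log\lambda_k\to0. \tag{2}
$$

Let $\Sigma$ be the set of distinct eigenvalues, and let $P_b$ be the orthogonal projection onto the eigenspace of $b\in\Sigma$.

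### 2.2. Manifold filters and neural networks

A filter is a bounded function $h:[0,\infty)\to\mathbb R$, acting as $h(\mathcal L)=\sum_{b\in\Sigma}h(b)P_b$. Its response in log-frequency is $\tilde h(s)=h(e^s)$. An MNN computes

$$
f_l^p=\sigma\Big(\sum_{q=1}^{F_{l-1}}h_l^{pq}(\mathcal L)f_{l-1}^q\Big),\qquad l=1,\dots,L,
$$

with $\sigma$ applied pointwise. We take $F_0=F_L=1$ and $F_l=F$ otherwise. The output on input $f$ is denoted $\Phi(\mathbf H,\mathcal L,f)$, where $\mathbf H$ collects the filters.

## 3. Stability of manifold neural networks

**Definition 1 (Relative perturbations [1]).** A relative perturbation of size $\epsilon$ is an operator $\mathcal L'=\mathcal L+E\mathcal L$, where $E$ is symmetric and $\|E\|\le\epsilon$.

The operator $\mathcal L'$ is symmetric only if $E$ commutes with $\mathcal L$, but it is always diagonalizable. Indeed, put $G=\mathrm{Id}+E$. Then $\mathcal L_G=G^{1/2}\mathcal LG^{1/2}$ is self-adjoint and nonnegative with compact resolvent, and $\mathcal L'=G^{1/2}\mathcal L_GG^{-1/2}$. Hence

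$$
h(\mathcal L')=G^{1/2}h(\mathcal L_G)G^{-1/2}
$$

is the unique bounded operator that multiplies each eigenfunction of $\mathcal L'$ with eigenvalue $a$ by $h(a)$. If $\Sigma'$ is the spectrum of $\mathcal L'$, then

$$
\|h(\mathcal L')\|\le\kappa\sup_{\Sigma'}|h|,\qquad \kappa=\sqrt{\frac{1+\epsilon}{1-\epsilon}}\le3^\epsilon. \tag{3}
$$

The quantity to be determined is

$$
\Omega_h(\epsilon)=\sup\|h(\mathcal L')-h(\mathcal L)\|,
$$

where the supremum is over all relative perturbations of size $\epsilon$.

### 3.1. Three measures of filter variation

A perturbation can move an eigenvalue, and it can mix eigenfunctions with nearby eigenvalues. The first two measures describe these effects.

**Definition 2 (Drift and local mixing).** Set

$$
\omega_h(\epsilon)=\sup\{|h(a)-h(b)|:\ b\in\Sigma,\ |a-b|\le\epsilon b\},
$$

$$
\Gamma_h(\epsilon)=\sup\{\|[h(D),W]\|:\ \|W\|\le1,\ \|[\log D,W]\|\le\epsilon\}.
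$$

Here $D$ ranges over finite diagonal matrices with distinct entries in $\Sigma\setminus\{0\}$, and $W$ over real matrices of the same size.

Thus $\Gamma_h$ is a commutator modulus of continuity [9] of $\tilde h$ on the log-spectrum.

The third measure sees only the order of the eigenvalues, and not their distances. Let $\mathcal D_k$ be the partition of $[0,1)$ into $8^k$ equal half-open intervals. For a function $\varphi$ on $[0,1)$ and an interval $I$, let $\varphi_I$ be the mean of $\varphi$ on $I$, and put

$$
\varphi^I=(\varphi-\varphi_I)\mathbf 1_I,\qquad \nu_I(\varphi)=|I|^{1/2}\|\varphi^I\|_2 .
$$

So $\nu_I(\varphi)$ is $|I|$ times the standard deviation of $\varphi$ on $I$.

**Definition 3 (Multiscale oscillation).** For $n\ge1$, set

$$
V_n(h)=\sup_\tau\ \sum_{k=0}^{n-1}\ \sum_{I\in\mathcal D_k}\nu_I(h\circ\tau),
$$

where $\tau:[0,1)\to\Sigma$ is nondecreasing, right-continuous and takes finitely many values.

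The functional $V_n$ is a seminorm that depends only on $h|_\Sigma$. Writing $\operatorname{osc}$ for supremum minus infimum, we have

$$
\tfrac12\operatorname{osc}_\Sigma h=V_1(h)\le V_n(h)\le n\sup_\Sigma|h|. \tag{4}
$$

It can be estimated by counting jumps. For $t>0$, let $N_h(t)$ be the supremum of the integers $m\ge0$ for which there are $a_1<b_1\le a_2<b_2\le\dots\le a_m<b_m$ in $\Sigma$ with $|h(a_i)-h(b_i)|\ge t$ for all $i$.

**Proposition 1.** Every filter has the following properties.

(i) If $N_h(t)\ge8^k$ for an integer $k\ge0$, then $V_n(h)\ge\frac t2\min\{n,k+1\}$.

(ii) $V_n(h)\le C\int_0^\infty\min\{n,\log(1+N_h(t))\}\,dt$.

(iii) Let $\varphi=h\circ\tau$ be as in Definition 3, and let $\varphi_n$ equal $\varphi_I$ on each $I\in\mathcal D_n$. Then $\|\varphi-\varphi_n\|_2\le3V_n(h)/n$.

**Proposition 2.** Let $u\in C^2(\mathbb R)$ satisfy $|u|\le1$, $|u'|\le B$ and $|u''|\le B/r$, with $B,r>0$. If $|h(b)-u(\log b)|\le\delta$ for all nonzero $b\in\Sigma$, then

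$$
\Gamma_h(\epsilon)\le2\delta+CB\epsilon\log\Big(2+\frac1{Br}\Big).
$$

Both propositions are proved in Appendix A. The second is an estimate of the kind developed in [9].

### 3.2. Manifold filter stability

**Theorem 1 (Filter stability).** For every manifold $\mathcal M$ as in Section 2, every bounded filter $h$ and every $0<\epsilon\le1/2$, with $n=\lfloor1/\epsilon\rfloor$,

$$
c\big(\omega_h(\epsilon)+\Gamma_h(\epsilon)+\epsilon V_n(h)\big)\le\Omega_h(\epsilon)\le C\big(\omega_h(\epsilon)+\Gamma_h(\epsilon)+\epsilon V_n(h)\big).
$$

*Proof.* See Appendix B for the upper bound and Appendix C for the lower bound. ∎

The constants do not depend on the manifold or its dimension. The perturbations that produce the last two terms have finite rank and leave every eigenvalue unchanged.

The upper bound, and hence Theorem 2 below, also holds in the variant of Definition 1 in which $\mathcal L'$ is self-adjoint and $E$ need not be symmetric. This is explained at the end of Appendix B.

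### 3.3. Manifold neural network stability

We use the filter class and the two assumptions of [1]. As in the construction there, groups consist of consecutive eigenvalues.

**Definition 4 (FRT filter).** Let $0<\gamma\le1$. A $\gamma$-separated spectrum is a partition of $\Sigma\setminus\{0\}$ into $M$ groups of consecutive eigenvalues such that $b>(1+\gamma)a$ whenever $a<b$ lie in different groups. A filter is $\gamma$-frequency ratio threshold ($\gamma$-FRT) with tolerance $\Delta$ if it varies by at most $\Delta$ on each group.

**Assumption 1.** Each filter satisfies $|h|\le1$ and is $B$-integral Lipschitz, that is, $|h(a)-h(b)|\le2B|a-b|/(a+b)$ for $a,b>0$.

**Assumption 2.** The activation is $1$-Lipschitz and $\sigma(0)=0$.

Assumption 1 reads $|\tilde h(s)-\tilde h(t)|\le2B\tanh(|s-t|/2)$. It implies that $\tilde h$ is $B$-Lipschitz and that $\omega_h(\epsilon)\le2B\epsilon$.

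**Theorem 2 (Neural network stability).** Let $\mathcal L'$ be a relative perturbation of size $\epsilon\le1/2$. Under Assumptions 1 and 2,

$$
\|\Phi(\mathbf H,\mathcal L,f)-\Phi(\mathbf H,\mathcal L',f)\|\le C\,3^{L\epsilon}LF^{L-1}\,\beta\,\|f\| \tag{5}
$$

in each of the following cases.

(a) All filters are $\gamma$-FRT with $M$ groups and tolerance $\Delta\ge0$, and

$$
\beta=\Delta+\epsilon\log(1+M)+B\epsilon\log\Big(2+\frac1{B\gamma}\Big).
$$

(b) All filters have total variation at most $B_0$ and satisfy $\tilde h\in C^2$ with $|\tilde h''|\le B_2$, where $B_2>0$, and

$$
\beta=\epsilon\log(2+B_0)+B\epsilon\log\Big(2+\frac{B_2}{B^2}\Big).
$$

*Proof.* We first show that every filter has $\Omega_h(\epsilon)\le C\beta$. By Theorem 1, it suffices to bound $\epsilon V_n(h)$ and $\Gamma_h(\epsilon)$.

In case (a), define $h_0$ on each group as the value of $h$ at the smallest element of that group, and put $h_0(0)=h(0)$. Then $|h-h_0|\le\Delta$ on $\Sigma$. Also $N_{h_0}(t)\le M$ for all $t$, and $N_{h_0}(t)=0$ for $t>2$. By (4) and Proposition 1(ii),

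$$
\epsilon V_n(h)\le\Delta+C\epsilon\log(1+M).
$$

Put $r=\log(1+\gamma)\ge\gamma/2$. We construct $u$ with $|u|\le1$, $|u'|\le CB$ and $|u''|\le CB/r$ that is within $\Delta$ of $\tilde h$ on the log-spectrum.

- If $\Delta\ge Br$, convolve $\tilde h$ with a fixed smooth probability density rescaled to $[-r,r]$.
- If $\Delta<Br$, let $u$ take the constant value of $h_0$ on the convex hull of the logarithms of each group, and extend it constantly to the left of $\log\lambda_1$. Across a gap of logarithmic length $\ell\ge r$, this value changes by at most $\Delta+B\ell\le2B\ell$. Fill each gap with a rescaled copy of a fixed smooth monotone step.

Proposition 2 gives $\Gamma_h(\epsilon)\le C\beta$.

In case (b), $N_h(t)\le B_0/t$, so

$$
V_n(h)\le C\int_0^2\log(1+B_0/t)\,dt\le C\log(2+B_0).
$$

Proposition 2 applies with $u=\tilde h$ and $r=B/B_2$.

Finally, let $m_l$ be the largest norm of an unperturbed feature in layer $l$, and let $d_l$ be the largest norm of a feature error. By (3) and Assumption 2,

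$$
m_l\le F_{l-1}m_{l-1},\qquad d_l\le F_{l-1}(\kappa d_{l-1}+C\beta m_{l-1}).
$$

Since $m_0=\|f\|$ and $d_0=0$, we obtain $d_L\le C\beta F^{L-1}\|f\|\sum_{l=0}^{L-1}\kappa^l$. This proves (5). ∎

To compare with (1), take $\epsilon\le\gamma$ and $\Delta=\Delta_0$. Since $\Delta_0\ge\epsilon/\gamma$ and $B\log(2+1/(B\gamma))\le B+1/\gamma$, part (a) gives

$$
\beta\le2\Delta_0+\epsilon\log(1+M)+B\epsilon.
$$

The number of groups now enters logarithmically, and it no longer multiplies $1/\gamma$. The factor $3^{L\epsilon}$ accounts for $\mathcal L'$ not being self-adjoint. It is at most $3$ when $L\epsilon\le1$. When $L\epsilon>1$, the bound (1) already exceeds the largest possible norm $F^{L-1}\|f\|$ of the unperturbed output.

The trade-off between stability and discriminability is therefore milder than (1) suggests. For a fixed architecture, fixed $B$ and $\gamma$, and a fixed error budget, (1) allows $O(1/\epsilon)$ groups. Theorem 2 allows exponentially many in $1/\epsilon$.

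## 4. Extremal examples

We examine the bounds through exact constructions. The first shows that the improvement of (1) has the optimal order in the spectral parameters.

**Proposition 3 (Optimality).** Let $M\ge2$, $B\ge1$, $\Delta\ge0$, $0<\gamma\le1$ and $0<\epsilon\le1/2$. There is a manifold with a $\gamma$-separated spectrum of $M$ groups, and a $\gamma$-FRT filter with tolerance $\Delta$ satisfying Assumption 1, such that

$$
\Omega_h(\epsilon)\ge c\min\{1,\ \Delta+\epsilon\log M+B\epsilon\}. \tag{6}
$$

If $\Delta\ge\epsilon/\gamma$, as in [1], the right side is the order of the supremum of $\Omega_h(\epsilon)$ over all such manifolds and filters.

*Proof.* Colin de Verdière [16] proved that every closed connected manifold of dimension at least three has a metric with any prescribed finite list of first nonzero eigenvalues. Choose $\lambda_k=e^{\pi k}$ for $1\le k\le M$, and embed the manifold isometrically by Nash's theorem [17]. Take the groups $\{\lambda_1\},\dots,\{\lambda_{M-1}\}$ and $\{\lambda_k:k\ge M\}$.

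With $\delta=\min\{1,\Delta\}$ and $h_i(0)=0$, define

$$
\tilde h_1(s)=\tfrac12\cos(\min\{s,\pi M\}),\qquad \tilde h_2(s)=\tfrac\delta2\cos s,\qquad \tilde h_3(s)=\tfrac12\min\{1,B(\pi-s)_+\}.
$$

These functions are bounded by $1/2$ and are $B/2$-Lipschitz. They satisfy Assumption 1 because $\min\{1,Bx/2\}\le2B\tanh(x/2)$ for $x\ge0$. The filters $h_1$ and $h_3$ are constant on each group, and $h_2$ varies by at most $\Delta$.

We have $N_{h_1}(1)\ge M-1$. If $\delta>0$, then (2) gives $N_{h_2}(\delta/2)=\infty$. Proposition 1(i) and $\epsilon n\ge1/2$ yield

$$
\epsilon V_n(h_1)\ge c\min\{1,\epsilon\log M\},\qquad \epsilon V_n(h_2)\ge\delta/8.
$$

Comparing $\lambda_1$ with $(1-\epsilon)\lambda_1$ gives $\omega_{h_3}(\epsilon)\ge\frac12\min\{1,B\epsilon\}$. By Theorem 1, one of the three filters satisfies (6).

For $\Delta\ge\epsilon/\gamma$, the matching upper bound follows from the proof of Theorem 2(a) and from $\Omega_h(\epsilon)\le1+\kappa$. ∎

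Place this filter in the first layer, use the constant filter $1$ afterwards, and let $\sigma$ be the identity. The error is then multiplied by exactly $F^{L-1}$, so at fixed depth the dependence on the width is also optimal.

The next result shows that some restriction beyond integral Lipschitz continuity is needed on every manifold, and identifies it.

**Corollary 1 (Stable filters).** Fix any $\mathcal M$, and let $h$ satisfy Assumption 1. Then $\Omega_h(\epsilon)\to0$ as $\epsilon\to0$ if and only if $\lim_{\lambda\to\infty}h(\lambda)$ exists.

*Proof.* We have $\omega_h(\epsilon)\to0$. Proposition 2, applied to a mollification of $\tilde h$ at scale $\epsilon$, gives $\Gamma_h(\epsilon)\to0$.

If the limit exists, then $N_h(t)$ is finite for all $t>0$ and vanishes for $t>2$. Proposition 1(ii) and dominated convergence give $\epsilon V_n(h)\to0$.

If the limit does not exist, then (2) and the Lipschitz continuity of $\tilde h$ show that $h(\lambda_k)$ does not converge. Hence $N_h(t)=\infty$ for some $t>0$, and Proposition 1(i) gives $\epsilon V_n(h)\ge t/4$ for every $\epsilon$. In both cases Theorem 1 concludes the proof. ∎

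For example, $h(\lambda)=\frac12\cos\log\lambda$ is unstable on every manifold, although all derivatives of $\tilde h$ are bounded.

## 5. Conclusions

We determined, up to absolute constants, the worst-case effect of a relative perturbation on any manifold filter. For MNNs with FRT filters, this reduces the dependence on the number of groups from linear to logarithmic, and the logarithm is necessary. Smooth filters of bounded variation need no groups.

We have not optimized the absolute constants or shown that the dependence on depth in (5) is optimal. Our lower bounds use general symmetric operators $E$, as Definition 1 allows. Smaller classes, such as multiplication operators, may admit better bounds.

## Appendix A. Auxiliary estimates

We use Schur's bound for entrywise products [15]. If $m_{ij}=\langle x_i,y_j\rangle$ for vectors in a Hilbert space, then

$$
\|(m_{ij}W_{ij})\|\le\max_i\|x_i\|\,\max_j\|y_j\|\,\|W\|. \tag{7}
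$$

In particular, if $k$ is a positive definite function, entrywise multiplication by $k(s_i-s_j)$ has norm at most $k(0)$. The functions

$$
k_1(x)=\frac2{1+e^{|x|}},\qquad k_2(x)=\frac{|x|}{e^{|x|}-1},\qquad k_3(x)=\frac{\tanh(x/2)}x
$$

are positive definite, with values $1$, $1$ and $1/2$ at zero. The first two satisfy Pólya's criterion: they are even, continuous, convex on $[0,\infty)$ and tend to zero. The third equals $\sum_{j\ge0}4/(x^2+(2j+1)^2\pi^2)$, a sum of positive definite functions.

For $a,b\ge0$, put

$$
\theta(a,b)=1-\frac{|a-b|}{a+b},\qquad\theta(0,0)=1.
$$

This equals $k_1(\log(a/b))$ for $a,b>0$, and it vanishes if exactly one argument is zero. So $\theta$ is positive semidefinite with unit diagonal, and entrywise multiplication by $\theta$ is a contraction.

**Proof of Proposition 1.** (i) Let $\tau$ equal $a_i$ on the left half and $b_i$ on the right half of the $i$-th interval of $\mathcal D_k$. The variance of $h\circ\tau$ is at least $t^2/4$ on each of these intervals, and hence on any union of them. Each of the levels $0,\dots,\min\{k,n-1\}$ therefore contributes at least $t/2$.

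(ii) Since $\tau$ is monotone, at most $N_h(t)$ intervals $I\in\mathcal D_k$ have $\operatorname{osc}_I\varphi\ge t$, where $\varphi=h\circ\tau$. Also $\nu_I(\varphi)\le\frac12|I|\operatorname{osc}_I\varphi$. Thus

$$
\sum_{I\in\mathcal D_k}\nu_I(\varphi)\le\frac12\int_0^\infty\min\{1,8^{-k}N_h(t)\}\,dt.
$$

Summing over $k<n$ proves the claim.

(iii) Write $V_n=V_n(h)$. By (4), we may assume $V_n>0$. Put $t=4V_n/n$ and $k=\lfloor n/2\rfloor$. Part (i) forces $N_h(t)<8^k$. Hence the intervals of $\mathcal D_n$ on which $\varphi$ oscillates by at least $t$ have total length at most $8^{-n/2}$. On these the variance is at most $V_n^2$ by (4), and on the others it is at most $t^2/4$. Since $n8^{-n/4}\le1$,

$$
\|\varphi-\varphi_n\|_2\le t/2+8^{-n/4}V_n\le3V_n/n.\qquad\blacksquare
$$

**Proof of Proposition 2.** Suppose first that $v\in C^2(\mathbb R)$ has $|v|\le1$ and $|v''|\le1$, so that $|v'|\le2$. The divided difference $m(s,t)=(v(s)-v(t))/(s-t)$ satisfies

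$$
|m|+|\partial_tm|\le C/(1+|s-t|).
$$

Hence $m(s,\cdot)$ is bounded in the Sobolev space $H^1(\mathbb R)$, uniformly in $s$. Moreover $m(s,t)=\langle m(s,\cdot),\frac12e^{-|\cdot-t|}\rangle_{H^1}$. By (7) and rescaling,

$$
|v|\le A,\quad|v''|\le A/\rho^2\quad\Longrightarrow\quad\|[v(\log D),W]\|\le C\frac A\rho\,\|[\log D,W]\|. \tag{8}
$$

Let $u_\rho$ be the convolution of $u$ with a fixed smooth probability density rescaled to $[-\rho,\rho]$. Then $|u_\rho|\le1$, $|u-u_\rho|\le B\rho$ and $|u_\rho''|\le CB/\rho$. Let $j\ge0$ be the least integer with $2^jr\ge1/B$, and write

$$
u=(u-u_r)+\sum_{i=0}^{j-1}(u_{2^ir}-u_{2^{i+1}r})+u_{2^jr}.
$$

Each of the $j+2$ terms satisfies the hypothesis of (8) at its own scale $\rho$, with $A=CB\rho$. Each therefore contributes at most $CB\epsilon$, and $j+2\le C\log(2+1/(Br))$. Replacing $u(\log D)$ by $h(D)$ costs at most $2\delta\|W\|\le2\delta$. ∎

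## Appendix B. Proof of the upper bound in Theorem 1

**Step 1: Moving the eigenvalues back to $\Sigma$.** If $\mathcal L'\psi=a\psi$ with $\psi\ne0$, then $\|(\mathcal L-a)\psi\|\le\epsilon\|\mathcal L\psi\|$. Expanding in eigenfunctions of $\mathcal L$ shows that some $\hat a\in\Sigma$ satisfies $|a-\hat a|\le\epsilon\hat a$. Fix such an $\hat a$ for each $a\in\Sigma'$. Note that $\hat a=0$ exactly when $a=0$.

Put $\varrho(a)=\hat a/a$ and $\varrho(0)=1$, so that $|\varrho-1|\le2\epsilon$ on $\Sigma'$. By (3),

$$
\mathcal L'':=\varrho(\mathcal L')\mathcal L'=\mathcal L+E''\mathcal L,\qquad\|E''\|\le\epsilon+2\kappa\epsilon(1+\epsilon)\le7\epsilon.
$$

The operator $\mathcal L''$ has the eigenfunctions of $\mathcal L'$, with each eigenvalue $a$ replaced by $\hat a$. Hence

$$
\|h(\mathcal L')-h(\mathcal L'')\|\le\kappa\,\omega_h(\epsilon). \tag{9}
$$

We can write $G^{-1/2}\mathcal L''G^{1/2}=\sum_{a\in\Sigma}aQ_a$, where the $Q_a$ are mutually orthogonal projections, possibly zero, with sum $\mathrm{Id}$.

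**Step 2: Splitting the error.** Take unit vectors $f$ and $g$ for which only finitely many $P_bf$ and $Q_ag$ are nonzero. By density and $\|G^{1/2}\|\le2$, it suffices to bound

$$
\Xi=\langle G^{-1/2}(h(\mathcal L'')-h(\mathcal L))f,g\rangle.
$$

Define the probability measure $\mu(a)=\frac12(\|P_af\|^2+\|Q_ag\|^2)$. For $a,b$ in its finite support, set

$$
w(a,b)=\langle G^{-1/2}P_bf,Q_ag\rangle,\qquad z(a,b)=\langle G^{-1/2}E''P_bf,Q_ag\rangle.
$$

Then

$$
\Xi=\sum_{a,b}(h(a)-h(b))\,w(a,b),\qquad(a-b)\,w(a,b)=b\,z(a,b). \tag{10}
$$

The second identity follows by evaluating $\langle G^{-1/2}\mathcal L''P_bf,Q_ag\rangle$ in two ways.

For an array $y$, let $\|y\|_\mu$ be the operator norm of the normalized matrix $y(a,b)/\sqrt{\mu(a)\mu(b)}$. Equivalently, it is the norm of the bilinear form $\sum\alpha(a)\alpha'(b)y(a,b)$ on $L^2(\mu)$. Orthogonality of the projections gives $\|w\|_\mu\le C$ and $\|z\|_\mu\le C\epsilon$.

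By (10), $z(a,a)=0$ for $a>0$. If the entry $z(0,0)$ is present, reset it to zero. This preserves (10) and at most doubles $\|z\|_\mu$.

Put $v=w+z/2$. Then $\|v\|_\mu\le C$ and $(a-b)v=(a+b)z/2$. With entrywise products, this gives

$$
w=-\tfrac12z+\theta v+y,\qquad y=(1-\theta)v=\tfrac12\operatorname{sgn}(a-b)\,z. \tag{11}
$$

The first expression for $y$ shows that $\|y\|_\mu\le C$.

We estimate the contributions of the three terms to $\Xi$. Subtracting a constant from $h$ shows that the first contributes at most $C\epsilon\operatorname{osc}_\Sigma h\le C\epsilon V_n(h)$.

**Step 3: Nearby frequencies.** In the term $\theta v$, pairs with $a=0$ or $b=0$ contribute nothing. For $a,b>0$, the identity $(a-b)v=(a+b)z/2$ gives

$$
\log(a/b)\,\theta(a,b)\,v(a,b)=k_2(\log(a/b))\,z(a,b),
$$

where both sides vanish on the diagonal. Let $D$ list the positive points of the support of $\mu$, and let $W$ be the normalized matrix of $\theta v$ on these points. Then $\|W\|\le C$ and $\|[\log D,W]\|\le C\epsilon$. The contribution to $\Xi$ is at most $\|[h(D),W]\|\le C\Gamma_h(\epsilon)$.

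**Step 4: Distant frequencies.** Let $\tau$ be the nondecreasing step function that takes each value $a$ on a half-open interval of length $\mu(a)$. Put $\varphi=h\circ\tau$ and

$$
Y(x,x')=\frac{y(\tau(x),\tau(x'))}{\mu(\tau(x))\,\mu(\tau(x'))}.
$$

Define $Z$ from $z$ in the same way. As integral operators on $L^2[0,1)$, these kernels have norms $\|Y\|=\|y\|_\mu\le C$ and $\|Z\|=\|z\|_\mu\le C\epsilon$. Since $z$ has zero diagonal, (11) gives $Y=\frac12\operatorname{sgn}(x-x')Z$.

The contribution of $y$ to $\Xi$ is $\iint(\varphi(x)-\varphi(x'))Y(x,x')\,dx\,dx'$. By Proposition 1(iii), replacing $\varphi$ by $\varphi_n$ changes it by at most

$$
2\|Y\|\,\|\varphi-\varphi_n\|_2\le CV_n(h)/n\le C\epsilon V_n(h).
$$

After this replacement, pairs $(x,x')$ in a common interval of $\mathcal D_n$ contribute zero. Every other pair lies in exactly one rectangle $J\times J'$, where $J\ne J'$ are children of an interval $I\in\mathcal D_k$ with $k<n$. On this rectangle $Y=\pm Z/2$ with a constant sign. Write

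$$
\varphi_n(x)-\varphi_n(x')=(\varphi_n(x)-\varphi_I)-(\varphi_n(x')-\varphi_I).
$$

Since $\|(\varphi_n-\varphi_I)\mathbf 1_I\|_2\le\|\varphi^I\|_2$, the rectangle contributes at most $\|Z\|\nu_I(\varphi)$. There are $56$ rectangles for each $I$, so the total is at most $C\epsilon V_n(h)$. Together with (9) and Steps 2 and 3, this proves the upper bound. ∎

Suppose instead that $\|E\|\le\epsilon$, that $E$ is not necessarily symmetric, and that $\mathcal L'$ is self-adjoint on the domain of $\mathcal L$. Then $\mathcal L'$ has compact resolvent, and its eigenvalues are nonnegative by the first paragraph of Step 1. The same proof applies with $G$ replaced by $\mathrm{Id}$.

## Appendix C. Proof of the lower bound in Theorem 1

Taking $E$ to be a multiple of the identity gives $\Omega_h(\epsilon)\ge\omega_h(\epsilon)$. The other two terms come from the following construction.

**Lemma 1 (Isospectral perturbations).** Let $D=\operatorname{diag}(b_1,\dots,b_m)$ have distinct entries in $\Sigma$, and let $K$ be real and skew-symmetric. Define the symmetric matrix $X$ by $X_{ii}=0$ and

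$$
X_{ij}=\frac{b_j-b_i}{b_i+b_j}K_{ij}\qquad(i\ne j).
$$

If $\|K\|\le1/\epsilon$ and $\|X\|\le2$, then $\Omega_h(\epsilon)\ge\frac\epsilon{16}\|[h(D),K]\|$.

*Proof.* Put $R=K+X$, $t=\epsilon/8$ and $S=e^{tR}$. The matrix $DR$ has zero diagonal and off-diagonal entries $2b_ib_jK_{ij}/(b_i+b_j)$, so it is skew-symmetric. Thus $R^{\mathsf T}D+DR=0$, and consequently

$$
S^{\mathsf T}DS=D,\qquad SS^{\mathsf T}D=SDS^{-1}.
$$

The symmetric part of $R$ is $X$, so $\|S^{\pm1}\|\le e^{2t}$. Hence $E=SS^{\mathsf T}-\mathrm{Id}$ is symmetric and $\|E\|\le e^{\epsilon/2}-1\le\epsilon$.

Let $E$ act on the span of unit eigenfunctions for $b_1,\dots,b_m$, and let it vanish on the orthogonal complement. On this span $\mathcal L'=SDS^{-1}$. With $H=h(D)$, it follows that

$$
\Omega_h(\epsilon)\ge\|[S,H]S^{-1}\|\ge e^{-1/8}\|[S,H]\|.
$$

We have $t\|R\|\le1/4$ and $\|[R^k,H]\|\le k\|R\|^{k-1}\|[R,H]\|$. The exponential series gives

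$$
\|[S,H]\|\ge(2-e^{1/4})\,t\,\|[R,H]\|.
$$

The symmetric part of $[R,H]$ is $[K,H]$, so $\|[R,H]\|\ge\|[K,H]\|$. Since $e^{-1/8}(2-e^{1/4})>1/2$, the lemma follows. ∎

**The term $\Gamma_h$.** Let $D$ and $W$ be as in Definition 2. Let $\Pi$ be a uniformly random diagonal matrix with entries in $\{0,1\}$, and put $\Pi^\perp=\mathrm{Id}-\Pi$. Since $[h(D),W]$ has zero diagonal, the mean of $\Pi[h(D),W]\Pi^\perp$ is $\frac14[h(D),W]$. Fix a $\Pi$ for which this block has norm at least $\frac14\|[h(D),W]\|$, and set

$$
K=\epsilon^{-1}(\Pi W\Pi^\perp-\Pi^\perp W^{\mathsf T}\Pi).
$$

The block structure gives

$$
\|K\|\le1/\epsilon,\qquad\|[\log D,K]\|\le1,\qquad\|[h(D),K]\|\ge\frac{\|[h(D),W]\|}{4\epsilon}.
$$

Moreover $X_{ij}=-k_3(\log(b_i/b_j))\,[\log D,K]_{ij}$, so $\|X\|\le1/2$. Lemma 1 yields $\Omega_h(\epsilon)\ge\Gamma_h(\epsilon)/64$.

**The term $\epsilon V_n$.** Lemma 1 with $m=2$ and $K_{12}=1$ gives

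$$
\epsilon V_1(h)\le8\,\Omega_h(\epsilon). \tag{12}
$$

Fix $\tau$ as in Definition 3, and write $\varphi=h\circ\tau$ and $\nu_I=\nu_I(\varphi)$. We build one perturbation that detects all $n$ levels of $\varphi$ at once.

*Selecting intervals.* For $I\in\mathcal D_k$ with $k\le n-2$, let $J$ be a child of $I$ that maximizes $\nu_J$. Call a child exceptional if it is $J$, a neighbor of $J$, the first child or the last child. There are at most five exceptional children. Let $A=A(I)$ maximize $\nu_A$ among the others. Its left and right neighbors $A^-$ and $A^+$ are children of $I$ different from $J$.

Summing over all children $J'$ of $I$, we have $\sum\|\varphi^{J'}\|_2^2\le\|\varphi^I\|_2^2$, that is, $\sum\nu_{J'}^2\le\nu_I^2/8$. The Cauchy-Schwarz inequality on the exceptional children gives

$$
\sum_{J'}\nu_{J'}\le\sqrt{5/8}\,\nu_I+6\nu_{A(I)}\le\tfrac45\nu_I+6\nu_{A(I)}.
$$

Sum over $I$ and absorb the first term into the left side. This gives

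$$
\sum_{k<n}\sum_{I\in\mathcal D_k}\nu_I\le5V_1(h)+30\sum_{k\le n-2}\sum_{I\in\mathcal D_k}\nu_{A(I)}. \tag{13}
$$

From now on, we keep only the intervals $I$ with $\nu_{A(I)}>0$.

*Two orthogonal systems.* For each such $I$, define

$$
\xi_I=\mathbf 1_{A^-}-\mathbf 1_{A^+},\qquad\eta_I=\frac{\varphi^A}{\|\varphi^A\|_2^2}-\frac{\varphi^J}{\|\varphi^J\|_2^2}.
$$

Both functions are supported in $I$ and have mean zero, and $\langle\eta_I,\varphi\rangle=1-1=0$. If $I'\supsetneq I$, then on $I$ the function $\xi_{I'}$ is constant and $\eta_{I'}$ is a linear combination of $1$ and $\varphi$. Hence $\{\xi_I\}$ and $\{\eta_I\}$ are both orthogonal systems. The kernel

$$
T(x,x')=\sum_I\frac{\eta_I(x)\,\xi_I(x')}{\|\eta_I\|_2\,\|\xi_I\|_2}
$$

therefore has operator norm at most $1$.

The kernel $\operatorname{sgn}(x-x')T(x,x')$ has operator norm at most $n$. Indeed, the terms from a single level form a block diagonal operator whose blocks have Hilbert-Schmidt norm $1$.

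*Pairing with the filter.* Consider the symmetric kernel

$$
q(x,x')=\operatorname{sgn}(x-x')(\varphi(x)-\varphi(x')).
$$

For $x\in A$, the integral $\int q(x,x')\xi_I(x')\,dx'$ equals $2|A|\varphi(x)$ plus a constant. For $x\in J$ it is constant, because $J$ lies on one side of $A^-\cup A\cup A^+$ and $\xi_I$ has mean zero. Therefore

$$
\iint q(x,x')\,\eta_I(x)\,\xi_I(x')\,dx\,dx'=2|A|.
$$

We have $\|\xi_I\|_2^2=2|A|$. The maximality of $J$ gives $\|\eta_I\|_2^2\le2/\|\varphi^A\|_2^2$. It follows that

$$
\iint qT\ge\sum_I\nu_{A(I)}. \tag{14}
$$

*Returning to the spectrum.* Let $b_1<\dots<b_m$ be the values of $\tau$, and put $D=\operatorname{diag}(b_i)$. Let $p_i^2$ be the length of $\tau^{-1}(b_i)$, with $p_i>0$. The functions $\mathbf 1_{\tau^{-1}(b_i)}/p_i$ are orthonormal, and $p=(p_i)$ is a unit vector.

Let $U$ be the matrix of the compression of $T_s=(T+T^{\mathsf T})/2$ to the span of these functions, and set $K_{ij}=\operatorname{sgn}(i-j)U_{ij}$. Then $K$ is the compression of the skew-symmetric kernel $\operatorname{sgn}(x-x')T_s(x,x')$, since that compression has zero diagonal. Hence $\|K\|\le n\le1/\epsilon$.

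The matrix $X$ of Lemma 1 has entries $-(1-\theta(b_i,b_j))U_{ij}$, so $\|X\|\le2\|U\|\le2$. Finally,

$$
\|[h(D),K]\|\ge\langle[h(D),K]p,p\rangle=\iint qT_s=\iint qT.
$$

Lemma 1 and (14) give $\epsilon\sum_I\nu_{A(I)}\le16\,\Omega_h(\epsilon)$. Combining this with (12) and (13), and taking the supremum over $\tau$, we obtain $\epsilon V_n(h)\le520\,\Omega_h(\epsilon)$. ∎
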